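\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\begin{center}
{\Large A short proof of the existence of optimal Lipschitz feedback controls for SPDE with locally monotone coefficients}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of a theorem of Coayla-Teran, Dias de Magalh\~aes and Ferreira on the existence of optimal controls for stochastic partial differential equations (SPDEs). The equation is posed on a Gelfand triple with compact embeddings and satisfies the local monotonicity, coercivity and growth conditions of Liu and R\"ockner with exponent two. The controls are nonrandom feedback laws with a fixed Lipschitz bound and a fixed bound at the origin. The costs are nonnegative and weakly sequentially lower semicontinuous. The proof consists of a diagonal argument, one application of It\^o's formula, and Fatou's lemma. It uses no auxiliary equation and no compactness theorem for trajectories. A small addition shows that the five supplementary conditions of the original theorem can be deleted.
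\end{abstract}

\section{Introduction}

Throughout, $V\subset H\cong H'\subset V'$ is a Gelfand triple with dense and \emph{compact} embeddings, $H$ being a real separable Hilbert space and $V$ a reflexive Banach space. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $H$, and $\langle\cdot,\cdot\rangle$ for the pairing of $V'$ with $V$. The noise $W$ is a cylindrical Wiener process on a separable Hilbert space $U$, over a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions. The Hilbert--Schmidt norm on $L_2(U;H)$ is $\|\cdot\|_2$.

On $\T=[0,T]$ we study the equation
\begin{equation}\label{eq}
du=\bigl(A(t,u,u)+\Phi(t,u)\bigr)\,dt+\Xi(t,u)\,dW,\qquad u(0)=u_0,
\end{equation}
with progressively measurable coefficients $A:\T\times V\times V\times\Omega\to V'$ and $\Xi:\T\times V\times\Omega\to L_2(U;H)$. The question is whether a cost $\cJ(\Phi)$ attains its minimum over a set $\cU$ of feedback laws $\Phi:\T\times H\to H$. Both are defined in Section 2.

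Lisei \cite{L} answered this question for the stochastic Navier--Stokes equation, and Cipriano and Pereira \cite{CP} treated second grade fluids. Coayla-Teran, Dias de Magalh\~aes and Ferreira \cite[Theorem 2.3]{CMF} carried Lisei's method over to \eqref{eq}, under five conditions (C1)--(C5) beyond those used to solve the equation. The difficulty is that a minimizing sequence of controls converges only weakly. To obtain strong convergence of the states, they solve two auxiliary SPDEs, apply Kolmogorov's continuity test and Dubinsky's compactness theorem to get convergence of the auxiliary paths, and use fourth moments for uniform integrability. They then compare the auxiliary states with the true ones. Zong's later work \cite{Z}, on the wider class of fully locally monotone equations, also goes through an auxiliary equation.

Two observations make these steps unnecessary. First, compactness can be applied to the \emph{values of the controls} instead of the trajectories. Weak convergence in $H$ implies norm convergence in $V'$, and the $V'$ norm of a forcing term is all that an energy estimate needs. So the true states can be compared directly (Theorem \ref{stab}). Second, the random weight in that estimate need not be removed. It is positive and depends only on the limit state, so the estimate gives almost sure convergence along a subsequence, which is enough for Fatou's lemma. This proves the theorem of \cite{CMF} (Theorem \ref{main}) using only parts of (C1) and (C4). Theorem \ref{extra} is a supplement that removes those as well.

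The individual tools are known. Weak compactness of $\cU$ is due to Lisei \cite[Lemma 4.1]{L} and is reproved below. The closing semicontinuity argument is the usual direct method, as in \cite{CMF}. The exponential weight comes from the uniqueness proof of Liu and R\"ockner \cite{LR}; it goes back at least to Schmalfuss \cite{S} and also appears in \cite{CMF}. Evaluating a perturbation of the coefficients along the limit solution is standard in stability theory; compare \cite[Section 6]{GK}. What we contribute is the shorter route from these tools to the theorem.

The rest of this section fixes the hypotheses. Section 2 states the control problem and contains the proofs, and Section 3 gives three examples.

Put $\cA(t,v):=A(t,v,v)$. We always assume that $u_0\in L^2(\Omega;H)$ is $\mathcal F_0$-measurable, which covers the data $u_0\in L^4(\Omega;V)$ of \cite{CMF}. The following conditions involve constants $\theta,K,C>0$ and $\beta\ge0$, a nonnegative adapted process $f\in L^1(\T\times\Omega)$ and a measurable function $\rho:V\to[0,\infty)$. Outside a null set of points $(t,\omega)$, they are to hold for all $v,y,z\in V$.
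\begin{enumerate}
\item[\bf A1)] The function $s\mapsto\langle\cA(t,v+sy),z\rangle$ is continuous.
\item[\bf A2)] $2\langle\cA(t,y)-\cA(t,v),y-v\rangle+\|\Xi(t,y)-\Xi(t,v)\|_2^2\le(K+\rho(v))\|y-v\|^2$.
\item[\bf A3)] $2\langle\cA(t,v),v\rangle+\|\Xi(t,v)\|_2^2\le-\theta\|v\|_V^2+K\|v\|^2+f(t)$.
\item[\bf A4)] $\|\cA(t,v)\|_{V'}^2\le(f(t)+K\|v\|_V^2)(1+\|v\|^\beta)$.
\item[\bf A5)] $\|\Xi(t,v)\|_2^2\le C(f(t)+\|v\|^2)$ and $\rho(v)\le C(1+\|v\|_V^2)(1+\|v\|^\beta)$.
\end{enumerate}
These are the conditions on the coefficients in \cite[Theorem 1.1]{CMF}, written for the admissible control $\Phi=0$. Adding a Lipschitz map $\Phi:\T\times H\to H$ to $\cA$ changes only $K$ and $f$.

\begin{definition}\label{sol}
A solution of \eqref{eq} is an adapted process $u_\Phi\in L^2(\Omega\times\T;V)$ with continuous paths in $H$ for which the integrated form of \eqref{eq} holds in $V'$ for all $t\in\T$, almost surely (a.s.).
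\end{definition}

\begin{theorem}[\cite{LR,GHV}]\label{wp}
Assume (A1)--(A5) and let $\Phi:\T\times H\to H$ be Lipschitz. If $u_0\in L^p(\Omega;H)$ and $\int_0^Tf\,dt\in L^{p/2}(\Omega)$ for some $p\ge\beta+2$, then \eqref{eq} has exactly one solution.
\end{theorem}

For $f\in L^{p/2}(\T\times\Omega)$ this is \cite[Theorem 1.1]{LR}. The form above follows from \cite[Theorem 2.4]{GHV}, whose coercivity condition is implied by (A3) and (A5). The theorem serves only to define the state $u_\Phi$. It is quoted in \cite{CMF} without these moment conditions, and Remark \ref{loc} confirms that they can be omitted.

The other result we quote is It\^o's formula for the squared norm (\cite{KR}, or \cite[Theorem 4.2.5]{PR} after stopping). Let $X$ be a continuous adapted $H$-valued process with $dX=Y\,dt+Z\,dW$, where $Y$ and $Z$ are progressively measurable. If $\|X\|_V$, $\|Y\|_{V'}$ and $\|Z\|_2$ belong to $L^2(\T)$ a.s., then
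\begin{equation}\label{ito}
d\|X\|^2=\bigl(2\langle Y,X\rangle+\|Z\|_2^2\bigr)\,dt+2(X,Z\,dW).
\end{equation}
By (A4) and (A5), this applies to solutions of \eqref{eq} and to their differences.

\section{Formulation of the control problem and main result}

Fix $\eta,\lambda,\alpha>0$. As in \cite[Section 2]{CMF}, the set $\cU$ consists of the nonrandom maps $\Phi:\T\times H\to H$ such that
\begin{equation}\label{adm}
\|\Phi(0,0)\|^2\le\eta,\qquad
\|\Phi(t,x)-\Phi(s,y)\|^2\le\lambda|t-s|^2+\alpha\|x-y\|^2
\end{equation}
for all $s,t\in\T$ and $x,y\in H$. With $\kappa=2(\eta+\lambda T^2+\alpha)$, they all satisfy
\begin{equation}\label{lin}
\|\Phi(t,x)\|^2\le\kappa(1+\|x\|^2).
\end{equation}

Of the conditions (C1)--(C5) in \cite{CMF} we need to recall only two. Condition (C1) includes the bound $\|\Xi(t,y)-\Xi(t,v)\|_2^2\le L\|y-v\|^2$. Condition (C4) states that, for some $c_1,\dots,c_4\ge0$ and $c_5>0$,
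\begin{align*}
\langle A(t,v_1,v_2)-A(t,v_3,v_3),v_2-v_3\rangle\le{}&-c_5\|v_2-v_3\|_V^2+(c_4+c_1\rho(v_1))\|v_2-v_3\|^2\\
&+(c_2+c_3\rho(v_1))\|v_1-v_2\|_V^2 .
\end{align*}
Taking $v_1=v_2=v$ and $v_3=y$, we see that the two imply the following condition, with $\nu=c_5$ and $b=L+2c_1+2c_4$.
\begin{enumerate}
\item[\bf C)] There are $\nu>0$ and $b\ge0$ such that, for a.e.\ $(t,\omega)$ and all $v,y\in V$,
\begin{multline*}
2\langle\cA(t,y)-\cA(t,v),y-v\rangle+\|\Xi(t,y)-\Xi(t,v)\|_2^2\\
\le-2\nu\|y-v\|_V^2+b(1+\rho(v))\|y-v\|^2 .
\end{multline*}
\end{enumerate}

Let $\mathcal L:\T\times V\to[0,\infty)$ and $\mathcal K,\mathcal H:H\to[0,\infty)$ be measurable, and put $F(v)=\int_0^T\mathcal L(t,v(t))\,dt$ for $v\in L^2(\T;V)$. We assume that $F$, $\mathcal K$ and $\mathcal H$ are weakly sequentially lower semicontinuous. Problem $(\mathcal P)$ is to minimize
\[
\cJ(\Phi)=\E\Bigl[F(u_\Phi)+\int_0^T\mathcal K\bigl(\Phi(t,u_\Phi(t))\bigr)\,dt+\mathcal H(u_\Phi(T))\Bigr]\in[0,\infty]
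\]
over $\cU$. A minimizer is called an optimal control. Its cost is finite as soon as some control has finite cost.

\begin{lemma}\label{comp}
Every sequence in $\cU$ has a subsequence $(\Phi_n)$ for which there is $\Phi\in\cU$ such that, for every $(t,x)\in\T\times H$,
\[
\Phi_n(t,x)\to\Phi(t,x)\quad\text{weakly in $H$ and in the norm of $V'$.}
\]
\end{lemma}

\begin{proof}
By \eqref{lin}, the values at a fixed point $(t,x)$ are bounded in $H$, hence relatively compact in $V'$. A diagonal subsequence therefore converges in $V'$ at each point of a countable dense subset of $\T\times H$. The maps have a common Lipschitz constant as maps into $V'$, so this subsequence converges in $V'$ at every point. Call the limit $\Phi$. A sequence that is bounded in $H$ and converges in $V'$ has its limit in $H$ and converges to it weakly in $H$. Finally, \eqref{adm} passes to the limit because the norm of $H$ is weakly lower semicontinuous.
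\end{proof}

The next theorem is the only estimate in the proof. Both its weight and its right-hand side are computed along the single state $u_\Phi$.

\begin{theorem}\label{stab}
Assume (A1)--(A5) and (C), and let $\Phi\in\cU$. There is a random variable $\zeta$, with $\zeta>0$ a.s., such that for every $\Psi\in\cU$ the difference $w=u_\Psi-u_\Phi$ satisfies
\[
\E\Bigl[\zeta\Bigl(\|w(T)\|^2+\nu\int_0^T\|w\|_V^2\,dt\Bigr)\Bigr]
\le\frac1\nu\,\E\int_0^T\|(\Psi-\Phi)(t,u_\Phi(t))\|_{V'}^2\,dt .
\]
\end{theorem}

\begin{proof}
Write $u=u_\Phi$ and $r(t)=(\Psi-\Phi)(t,u(t))$, and set
\[
g=b(1+\rho(u))+2\sqrt\alpha,\qquad e(t)=\exp\Bigl(-\int_0^tg\,ds\Bigr),\qquad\zeta=e(T).
\]
Almost every path of $u$ lies in $C(\T;H)\cap L^2(\T;V)$, so $\int_0^Tg\,ds<\infty$ by (A5). Thus $0<\zeta\le e(t)\le1$ a.s.

Since $\Psi(t,u_\Psi)-\Phi(t,u)=\Psi(t,u_\Psi)-\Psi(t,u)+r$, condition \eqref{adm} gives
\begin{equation}\label{split}
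2\bigl(\Psi(t,u_\Psi)-\Phi(t,u),w\bigr)\le2\sqrt\alpha\,\|w\|^2+2\|r\|_{V'}\|w\|_V .
\end{equation}
The last term is at most $\nu\|w\|_V^2+\nu^{-1}\|r\|_{V'}^2$. Hence, by \eqref{ito} and (C), the drift of $\|w\|^2$ is at most
\[
g\|w\|^2-\nu\|w\|_V^2+\nu^{-1}\|r\|_{V'}^2 .
\]
As $e'=-ge$ and $w(0)=0$, the product rule yields
\[
e(t)\|w(t)\|^2+\nu\int_0^te\,\|w\|_V^2\,ds\le\frac1\nu\int_0^T\|r\|_{V'}^2\,ds+M(t),\qquad t\in\T,
\]
where $M$ is a continuous local martingale with $M(0)=0$. Let $\tau_k=T\wedge\inf\{t:|M(t)|\ge k\}$. Then $\E M(\tau_k)=0$, and a.s.\ $\tau_k=T$ for large $k$. Take expectations at $t=\tau_k$, let $k\to\infty$ by Fatou's lemma, and use $e\ge\zeta$.
\end{proof}

We can now prove the main result, which contains \cite[Theorem 2.3]{CMF}.

\begin{theorem}\label{main}
Assume (A1)--(A5). If (C) holds, and in particular if (C1)--(C5) of \cite{CMF} hold, then problem $(\mathcal P)$ has an optimal control.
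\end{theorem}

\begin{proof}
Choose a minimizing sequence $(\Phi_n)$ that converges to some $\Phi\in\cU$ as in Lemma \ref{comp}. Write $u_n=u_{\Phi_n}$ and $u=u_\Phi$. Then
\[
\delta_n:=\E\int_0^T\|(\Phi_n-\Phi)(t,u(t))\|_{V'}^2\,dt\longrightarrow0,
\]
because the integrand tends to zero pointwise and, by \eqref{lin}, is dominated by a multiple of the integrable function $1+\|u\|^2$. Passing to a subsequence, we may assume $\delta_n\le4^{-n}$.

Sum the estimate of Theorem \ref{stab} over $\Psi=\Phi_n$. Since $\zeta$ is positive and does not depend on $n$,
\begin{equation}\label{sum}
\sum_n\Bigl(\|u_n(T)-u(T)\|^2+\int_0^T\|u_n-u\|_V^2\,dt\Bigr)<\infty\quad\text{a.s.}
\end{equation}
Fix $\omega$ for which this holds. Then $u_n\to u$ in $L^2(\T;V)$, so
\begin{equation}\label{lscF}
F(u)\le\liminf_nF(u_n).
\end{equation}
Also $u_n(t)\to u(t)$ in $H$ for $t=T$ and for a.e.\ $t$. At such $t$, the difference $\Phi_n(t,u_n(t))-\Phi_n(t,u(t))$ tends to zero by \eqref{adm}. Lemma \ref{comp} then gives $\Phi_n(t,u_n(t))\to\Phi(t,u(t))$ weakly in $H$. By lower semicontinuity and Fatou's lemma on $\T$,
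\begin{equation}\label{lscK}
\int_0^T\mathcal K(\Phi(t,u))\,dt+\mathcal H(u(T))
\le\liminf_n\Bigl(\int_0^T\mathcal K(\Phi_n(t,u_n))\,dt+\mathcal H(u_n(T))\Bigr).
\end{equation}
Add \eqref{lscF} and \eqref{lscK} and apply Fatou's lemma on $\Omega$. This gives $\cJ(\Phi)\le\lim_n\cJ(\Phi_n)=\inf_{\cU}\cJ$.
\end{proof}

The proof of the theorem of \cite{CMF} is complete. It used the semicontinuity of $F$ only along norm convergent sequences. Using the weak semicontinuity, and one more estimate, we can drop (C).

\begin{theorem}\label{extra}
Under (A1)--(A5) alone, problem $(\mathcal P)$ has an optimal control.
\end{theorem}

\begin{proof}
Let $\Psi\in\cU$ and $\gamma=K+\kappa+1$. By \eqref{ito}, (A3) and \eqref{lin}, the drift of $\|u_\Psi\|^2$ is at most $\gamma\|u_\Psi\|^2-\theta\|u_\Psi\|_V^2+f+\kappa$. Using the weight $\exp(-\gamma t)$ and stopping as before, we get
\begin{equation}\label{energy}
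\E\int_0^T\|u_\Psi\|_V^2\,dt\le R:=\frac{\exp(\gamma T)}{\theta}\,\E\Bigl[\|u_0\|^2+\int_0^T(f+\kappa)\,dt\Bigr].
\end{equation}

Take $\Phi_n,\Phi,u_n,u$ and $\delta_n\le4^{-n}$ as in the first paragraph of the preceding proof. Repeat the proof of Theorem \ref{stab} for $\Psi=\Phi_n$, with (A2) in place of (C) and $g=K+\rho(u)+2\sqrt\alpha$. Leave the last term of \eqref{split} as it is, and stop at $t\wedge\tau_k$. For every $t\in\T$ this gives
\begin{equation}\label{weakstab}
\E\bigl[\zeta\|u_n(t)-u(t)\|^2\bigr]\le2\,\E\int_0^T\|r\|_{V'}\|u_n-u\|_V\,ds\le4\sqrt{R\delta_n},
\end{equation}
the last step by the Cauchy--Schwarz inequality and \eqref{energy}. So \eqref{sum} holds with the norm of $H$ in place of that of $V$, and this is all that \eqref{lscK} required.

In place of \eqref{lscF} we have, a.s.\ and for every $\varepsilon>0$,
\[
F(u)\le\liminf_n\Bigl(F(u_n)+\varepsilon\int_0^T\|u_n\|_V^2\,dt\Bigr).
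\]
Indeed, fix $\omega$ and suppose the right side is finite. A subsequence realizing it is bounded in the reflexive space $L^2(\T;V)$ and converges to $u$ in $L^2(\T;H)$. It therefore converges to $u$ weakly in $L^2(\T;V)$, and the semicontinuity of $F$ applies. Adding \eqref{lscK} and using Fatou's lemma and \eqref{energy}, we obtain $\cJ(\Phi)\le\inf_{\cU}\cJ+\varepsilon R$. Let $\varepsilon\to0$.
\end{proof}

\begin{remark}\label{loc}
The state $u_\Phi$ is well defined without the moment conditions of Theorem \ref{wp}. Uniqueness is the computation \eqref{weakstab} with $r=0$. For existence, fix a point $(t_0,\omega_0)$ at which (A1)--(A5) hold and $f$ is finite. Let $\sigma_N=\inf\{t\in\T:\|u_0\|+\int_0^tf\,ds\ge N\}$, with $\inf\emptyset=\infty$. Replace $u_0$ by $0$ on $\{\sigma_N=0\}$, and for $t\ge\sigma_N$ replace $\cA,\Xi,f$ by their values at $(t_0,\omega_0)$. Theorem \ref{wp} gives a solution $u^N$ of the modified equation. By the uniqueness computation, $u^N=u^{N+1}$ before $\sigma_N$. Since a.s.\ $\sigma_N=\infty$ for large $N$, the $u^N$ patch together to a process that satisfies \eqref{eq} and has paths in $C(\T;H)\cap L^2(\T;V)$. The proof of \eqref{energy} uses nothing more, and it places this process in $L^2(\Omega\times\T;V)$.
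\end{remark}

\section{Examples}

Let $D\subset\mathbb R^d$ be a bounded smooth domain, $H=L^2(D)$ and $V=H^1_0(D)$ with $\|v\|_V=\|\nabla v\|$. Let $\Xi:H\to L_2(U;H)$ be Lipschitz. Each operator $\cA$ below is hemicontinuous and satisfies $\|\cA(v)\|_{V'}\le c\|v\|_V$, so (A1) and (A4) hold. In the first two examples we check that, for some $\nu>0$ and with $w=y-v$,
\begin{equation}\label{check}
\langle\cA(y)-\cA(v),w\rangle\le-\nu\|w\|_V^2+c(1+\|v\|_V^2)\|w\|^2 .
\end{equation}
Then (A2), (A5) and (C) hold with $\rho(v)=2c\|v\|_V^2$ and constant $f$, and the case $v=0$ gives (A3). Theorem \ref{main} thus provides an optimal control.

\begin{example}[Nonlocal diffusion; compare {\cite[Example 3.3]{CMF}}]
Let $\cA(v)=a(\int_Dv\,dx)\Delta v$, where $a$ is bounded and Lipschitz and $a\ge a_0>0$. Adding and subtracting $a(\int_Dy\,dx)\Delta v$ gives
\[
\langle\cA(y)-\cA(v),w\rangle\le-a_0\|w\|_V^2+c\|w\|\,\|v\|_V\|w\|_V ,
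\]
and \eqref{check} follows from Young's inequality.
\end{example}

\begin{example}[Semilinear equations, $d\le2$]
Let $\cA(v)=\Delta v+h(v)\cdot\nabla v$, where $h:\mathbb R\to\mathbb R^d$ is bounded and Lipschitz. Adding and subtracting $h(y)\cdot\nabla v$ gives
\[
\langle\cA(y)-\cA(v),w\rangle\le-\|w\|_V^2+c\|w\|_V\|w\|+c\|v\|_V\|w\|_{L^4}^2 .
\]
Ladyzhenskaya's inequality $\|w\|_{L^4}^2\le c\|w\|\,\|w\|_V$ and Young's inequality yield \eqref{check}. The smallness of $h$ assumed in \cite[Example 3.4]{CMF} is not needed.
\end{example}

The last example shows that Theorem \ref{extra} applies to more equations than Theorem \ref{main}.

\begin{example}[Degenerate diffusion]
Let $\cA(v)=\operatorname{div}G(\nabla v)$, where $G$ is the gradient of the convex function $\frac12(|\xi|-1)_+^2$ on $\mathbb R^d$. The map $G$ is continuous and monotone, with $|G(\xi)|\le|\xi|$ and $G(\xi)\cdot\xi\ge\frac12(|\xi|^2-1)$. Hence (A1)--(A5) hold with $\rho=0$, and Theorem \ref{extra} gives an optimal control. However, (C) fails for every $\rho$. Since $\cA(y)=0$ when $|\nabla y|\le1$, condition (C) with $v=0$ would give, after scaling, $\|y\|_V\le c\|y\|$ for all $y\in C_c^\infty(D)$, which is false.
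\end{example}

\end{document}
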